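# Sharp Iteration Bounds for Policy Iteration in Discounted Risk-sensitive Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration for discounted Markov decision processes (MDPs) with exponential utility has to work with nonstationary policies. Zhang, Sinha, Hemmati, and Schaefer recently proposed a version whose evaluation horizon grows by one period per iteration. It stops after about $2L$ iterations, where $L$ is the number of value iterations that guarantees accuracy $\epsilon$. We determine how far this count can be reduced, for a fixed discount factor, a fixed nonzero risk parameter, and costs in $[0,1]$.

Over all models, exactly $2\lceil L\rceil-2$ iterations are needed when $L>1$. Over models with at most $m\ge9$ state-action pairs, the answer is $3L/2+O(m)$, and five states suffice for the lower bound. If only the number $n\ge5$ of states is restricted, the leading coefficient is $3/2$ for $n=o(\ln L)$ and $2$ for $n/\ln L\to\infty$. Our bounds cover every nondecreasing, unbounded schedule of evaluation horizons. With exact evaluation and $n\ge10$, the worst-case count is $L/2+\Theta(L\min\{1,n/\ln L\})$. Thus, unlike in the risk-neutral case, no iteration bound depends only on the size of the model, the discount factor, and the risk parameter.

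## 1 Introduction

A risk-sensitive Markov decision process (RMDP) evaluates a policy by the expected utility of its total cost. Exponential utility, introduced in this setting by Howard and Matheson [10], preserves dynamic programming. Under discounting, however, a decision maker with risk parameter $\gamma$ and discount factor $\beta$ acts in period $i$ as if the parameter were $\gamma\beta^i$. Optimal policies therefore depend on time [3], although they can be chosen to be stationary from some period on [11]. See [1] for recent work on this property, and [2] for solution methods on an augmented state space.

Zhang et al. [18] developed algorithms with explicit stopping conditions for this problem. Their value iteration returns an $\epsilon$-optimal policy after $L+O(1)$ iterations, where $L=\ln(1/\epsilon)/\ln(1/\beta)+O(1)$. Their policy iteration evaluates the current policy over a growing horizon and then improves all periods within that horizon simultaneously. Its stopping condition is $2L+O(1)$. We ask whether this factor of two is real, and whether longer evaluations or smaller models remove it.

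Risk-neutral theory suggests that it should disappear for small models. Ye [17] proved that Howard's policy iteration is strongly polynomial for a fixed discount factor. Hansen et al. [7] and Scherrer [16] improved the iteration bound, the latter to $O\big(\frac{m}{1-\beta}\log\frac1{1-\beta}\big)$ for $m$ state-action pairs. The known exponential lower bounds [4, 19] do not keep the discount factor fixed below one. Feinberg et al. [5] showed that modified policy iteration, which evaluates inexactly, is not strongly polynomial. Simplex methods with truncated evaluation are available for nonstationary and countable-state risk-neutral models [6, 12].

For RMDPs, Hau et al. [8] showed that backward induction over about $L/2$ periods suffices if it is followed by an optimal risk-neutral policy. That result concerns a different algorithm. We know of no earlier lower bound for policy iteration under the present criterion.

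**Contributions:** Throughout, $\beta$ and $\gamma$ are fixed and costs lie in $[0,1]$. We show that the iteration count splits into the time that the evaluation horizon takes to reach about $L$, plus a further delay, and we determine the delay. Table 1 displays the results for two schedules.

- Over all RMDPs, we find the optimal stopping condition exactly (Theorem 1). For small $\epsilon$, the condition in [18] is within two iterations of it when $\gamma>0$, but can stop too early when $\gamma<0$.
- Over RMDPs of bounded size, the delay falls to about $L/2$, and five-state examples show that it falls no further (Theorem 2). The lower bound persists under exact evaluation, even though each iteration then updates infinitely many periods. For any one fixed RMDP, the delay is bounded (Theorem 3).
- With unrestricted action sets, the delay changes from $L/2$ to $L$ when the number of states passes the order $\ln\ln(1/\epsilon)$ (Theorem 4). The proof also shows that the classical risk-neutral Howard algorithm needs $\Theta(L\min\{1,n/\ln L\})$ iterations in the worst case on $n\ge4$ states (Corollary 1).

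**Table 1: Worst-case number of iterations as $\epsilon\downarrow0$, for $\gamma\ne0$**

| Class of RMDPs | Algorithm of [18] | Exact evaluation |
|---|---|---|
| All | $2\lceil L\rceil-2$ | $\lceil L\rceil$ |
| At most $n$ states, $n/\ln L\to\infty$ | $(2-o(1))L$ | $(1-o(1))L$ |
| At most $n$ states, $5\le n=o(\ln L)$ | $(3/2+o(1))L$ | $(1/2+o(1))L$ |
| At most $m\ge9$ state-action pairs | $3L/2+O(m)$ | $L/2+O(m)$ |
| One fixed RMDP (constants depend on it) | at most $L+O(1)$ | $O(1)$ |

Our upper bounds build on the action-elimination argument of [7, 16, 17] and on the comparison with the risk-neutral problem in [8]. Our lower bounds concern policy iteration, and do not restrict other methods such as backward induction.

## 2 Infinite-horizon RMDPs

This section describes the model and rewrites its Bellman equations in terms of certainty equivalents. Lemmas stated without proof are proved in the appendices.

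### 2.1 Problem Definition

An RMDP has a finite state space $\mathcal S$, finitely many actions at each state, transition probabilities $P^a(x,y)$, and costs $c(x,a)\in[0,1]$. A common action set can be obtained by duplicating actions. Fix $\beta\in(0,1)$ and $\gamma\neq0$, and let $B=1/(1-\beta)$. A policy $d$ chooses action $d(x,i)$ in state $x$ and period $i\ge0$. Its value is

$$v^d(x)=\mathbb E\Big[\operatorname{sgn}(\gamma)\exp\Big(\gamma\sum_{i\ge0}\beta^ic(x_i,d(x_i,i))\Big)\,\Big|\,x_0=x\Big].$$

Let $v^*=\inf_dv^d$. As in [18], $d$ is *$\epsilon$-optimal* if $v^d(x)-v^*(x)\le\epsilon$ for all $x$. Define

$$\Phi(t)=\max\{1,e^{\gamma B}\}\big(1-\exp(-|\gamma|B\beta^t)\big).$$

For $0<\epsilon<\Phi(0)$, let $L>0$ solve $\Phi(L)=\epsilon$. Then $L=\ln(1/\epsilon)/\ln(1/\beta)+O(1)$.

The letter $C$ denotes a positive constant that may change from line to line. Unless stated otherwise, constants and the meaning of "small $\epsilon$" depend only on $\beta$ and $\gamma$.

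### 2.2 Bellman Equations

For a bounded random variable $X$, let $\mathrm{CE}(X)=\gamma^{-1}\ln\mathbb Ee^{\gamma X}$. This functional is monotone, commutes with adding constants, and is additive over independent variables. If $X$ lies in an interval of length $s$, Jensen's inequality and Hoeffding's lemma [9] give

$$0\le\operatorname{sgn}(\gamma)\big(\mathrm{CE}(X)-\mathbb EX\big)\le|\gamma|s^2/8.\tag{1}$$

Let $w_i^d(x)\in[0,B\beta^i]$ be the certainty equivalent of $\sum_{t\ge i}\beta^tc(x_t,d(x_t,t))$ given $x_i=x$, and let $w_i^*=\inf_dw_i^d$. For $f:\mathcal S\to\mathbb R$, define

$$Q_i(x,a;f)=\beta^ic(x,a)+\mathrm{CE}(f(y)),\qquad y\sim P^a(x,\cdot).$$

After the increasing change of variables $v=\operatorname{sgn}(\gamma)e^{\gamma w}$, the evaluation equations and the Bellman equations [18, Theorem 1] read

$$w_i^d(x)=Q_i(x,d(x,i);w_{i+1}^d),\qquad w_i^*(x)=\min_aQ_i(x,a;w_{i+1}^*).$$

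Define the *loss* of a policy and the *gap* of an action by

$$\mathcal E(d)=\max_x\{w_0^d(x)-w_0^*(x)\},\qquad\Delta_i(x,a)=Q_i(x,a;w_{i+1}^*)-w_i^*(x)\ge0.$$

**Lemma 1.** *Let $C_0=Be^{2|\gamma|B}$. A policy $d$ is $\epsilon$-optimal if $\mathcal E(d)\le B\beta^L$, and is not $\epsilon$-optimal if $\mathcal E(d)>C_0\beta^L$.*

Let $V^*$ be the optimal risk-neutral value function, and let $\Delta(x,a)=c(x,a)+\beta P^aV^*(x)-V^*(x)$ be the risk-neutral gap. Put $\kappa=|\gamma|B^2/8$.

**Lemma 2.** *If $0\le f\le B\beta^{i+1}$, then $|Q_i(x,a;f)-\beta^ic(x,a)-P^af(x)|\le\kappa\beta^{2i}$. Moreover, $|\Delta_i(x,a)-\beta^i\Delta(x,a)|\le3\kappa\beta^{2i}$.*

The next lemma is a consequence of Jaquette's ultimate stationarity [11]. We use the convention $\beta^\infty=0$.

**Lemma 3.** *For each RMDP there are $j\ge1$, numbers $0<b_1\le b_2$, and orders $q(x,a)\in\{1,2,\dots\}\cup\{\infty\}$ such that*

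$$b_1\beta^{q(x,a)i}\le\Delta_i(x,a)\le b_2\beta^{q(x,a)i}\qquad\text{for all }x,\ a,\text{ and }i\ge j.$$

**Remark 1.** We write $\gamma=0$ for the risk-neutral problem. In that case $\mathrm{CE}$ is the expectation, $\kappa=0$, $\epsilon=B\beta^L$, and $\epsilon$-optimality means $\mathcal E(d)\le\epsilon$. We allow $\gamma=0$ only where we say so.

## 3 Policy Iteration for RMDPs

A *schedule* is a nondecreasing sequence $H_1,H_2,\dots$ in $\{1,2,\dots\}\cup\{\infty\}$ that tends to infinity. Its inverse is

$$h(t)=\min\{k\ge1:H_k\ge t\}.$$

---

**Algorithm 1** Policy Iteration with Schedule $(H_k)$

**Input:** an initial policy $d_0$. For $k=1,2,\dots$:

1. *Evaluation.* If $H_k=\infty$, set $w^k=w^{d_{k-1}}$. Otherwise, set $w_i^k\equiv B\beta^i$ for $i\ge H_k$, and $w_i^k(x)=Q_i(x,d_{k-1}(x,i);w_{i+1}^k)$ for $i<H_k$.
2. *Improvement.* For $i<H_k$, choose $d_k(x,i)\in\arg\min_aQ_i(x,a;w_{i+1}^k)$. For $i\ge H_k$, set $d_k(x,i)=d_0(x,i)$.

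---

The policies do not depend on which constant is used as the terminal value. Hence $H_k=k+1$ gives Algorithm 2 of [18]. The schedule $H_k\equiv\infty$ is *exact evaluation*, for which $h\equiv1$.

### 3.1 Stopping Condition

The *stopping index* of a class of RMDPs is the least $N$ such that $d_k$ is $\epsilon$-optimal for all $k\ge N$, for every model in the class, every $d_0$, and every resolution of ties. We denote it by

- $N(\epsilon)$ for the class of all RMDPs,
- $\bar N_m(\epsilon)$ for those with at most $m$ state-action pairs, and
- $N_n(\epsilon)$ for those with at most $n$ states.

Each of our lower bounds exhibits a run in which no earlier iterate is $\epsilon$-optimal, however ties are resolved. The bounds therefore apply to adaptive stopping tests as well.

**Theorem 1.** *For every schedule and every $\epsilon\in(0,\Phi(0))$,*

$$N(\epsilon)=h(L)+\lceil L\rceil-1.$$

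### 3.2 Convergence Analysis

Let $e_i^k=\max_x\{w_i^k(x)-w_i^*(x)\}$.

**Lemma 4.** *The following hold for all $k\ge1$, also when $\gamma=0$.*

*(a) For all $i$, $\ w_i^*\le w_i^{d_{k-1}}\le w_i^k\le B\beta^i$ and $w_i^{k+1}\le w_i^k$.*

*(b) For $i<H_k$,*

$$e_i^{k+1}\le e_{i+1}^k,\tag{2}$$

$$\Delta_i(x,d_k(x,i))\le e_{i+1}^k\quad\text{for all }x,\tag{3}$$

$$e_i^{k+1}\le\max_x\Delta_i(x,d_k(x,i))+e_{i+1}^{k+1}.\tag{4}$$

*(c) If $0\le j\le H_k$ is an integer and $k'\ge k+j-1$, then $\mathcal E(d_{k'})\le e_j^k$.*

Part (a) and inequality (2) follow the reasoning in [18, Appendix C]. The lower bound below adapts the familiar chain on which policy iteration corrects one state at a time.

*Proof of Theorem 1.* Let $T=\lceil L\rceil$, so that $h(T)=h(L)$. Lemma 4 with $k=h(T)$ and $j=T$ gives $\mathcal E(d_{k'})\le B\beta^T$ for $k'\ge h(T)+T-1$. The upper bound follows from Lemma 1.

For the lower bound, let $\delta>0$ be small. Put $b=1-\delta$ if $\gamma>0$, and $b=0$ if $\gamma<0$. The states are $y_j$ and $z_j$ for $0\le j<T$.

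- For $j<T-1$, the only action at $z_j$ costs $b$ and leads to $z_{j+1}$. State $z_{T-1}$ is absorbing with cost $1$.
- At $y_j$, the action *quit* has the same cost and successor as the action at $z_j$.
- At $y_j$, the action *continue* costs $b+\delta$ and leads to $y_{j+1}$ if $j<T-1$. At $y_{T-1}$, it costs $0$ and stays there.

Let $d_0$ always quit. We show by downward induction on $j$ that $d_k(y_j,j)$ is *quit* whenever $k<h(T)+T-1-j$. For $j=T-1$, period $j$ has not yet been updated. For $j<T-1$, we may assume that $k\ge1$ and $j<H_k$. By induction, $d_{k-1}$ quits at $(y_{j+1},j+1)$. Thus $w_{j+1}^k(y_{j+1})=w_{j+1}^k(z_{j+1})$, and *quit* is strictly better at $(y_j,j)$.

Consequently, every $d_k$ with $k<h(T)+T-1$ has total cost $bB(1-\beta^{T-1})+B\beta^{T-1}$ from $y_0$. Always continuing costs $(b+\delta)B(1-\beta^{T-1})$. As $\delta\downarrow0$, the difference of the two utilities tends to $\Phi(T-1)>\Phi(L)=\epsilon$. □

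**Remark 2.** For $H_k=k+1$ and $L>1$, Theorem 1 gives $N(\epsilon)=2\lceil L\rceil-2$. For maximum cost $1$ and small $\epsilon$, equations (20) and (21) of [18] prescribe $2\lceil L'\rceil-2$ iterations, where

$$e^{\gamma B}\big|\exp(\gamma B\beta^{L'})-1\big|=\epsilon.$$

If $\gamma>0$, then $L'\ge L$ and $L'-L\to0$. That prescription is therefore valid, and is eventually within two iterations of optimal.

If $\gamma<0$, then $L-L'\to|\gamma|B/\ln(1/\beta)$. Theorem 7 of [18] therefore fails as stated, for example for all small $\epsilon$ when $|\gamma|B>\ln(1/\beta)$. The underlying estimate bounds $e^{\gamma\beta^ic}$ by its value at the largest cost, which is the wrong direction for $\gamma<0$. Replacing $L'$ by $L$ repairs the guarantee on the policy.

## 4 RMDPs of Bounded Size

The chain above grows as $\epsilon$ decreases. We now bound the size of the model and show that half of the delay remains.

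### 4.1 Stopping Condition

**Theorem 2.** *There is a constant $C$ such that, for every schedule, every $m\ge9$, and small $\epsilon$,*

$$h(L-C)+\frac L2-C\ \le\ \bar N_m(\epsilon)\ \le\ h(L+Cm)+\frac L2+Cm.$$

*The lower bound holds for models with at most five states and at most three actions per state. For $H_k=k+1$, it holds on these models for every initial policy.*

The hard model must vary with $\epsilon$, as the next theorem shows.

**Theorem 3.** *For each RMDP $\mathcal M$ there is a constant $C_{\mathcal M}$ such that, for every schedule and every $\epsilon\in(0,\Phi(0))$, its stopping index is at most $h(L+C_{\mathcal M})+C_{\mathcal M}$. In particular, exact evaluation reaches an optimal policy in finitely many iterations.*

### 4.2 Convergence Analysis

The risk-neutral argument of [7, 16, 17] discards an action once its gap exceeds the current error. Here an action may be poor in some periods and optimal in others. We therefore discard it only in periods where the error bound exceeds a floor, and we track the growth of that floor.

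Fix $j\ge0$. A *profile* is a nonnegative sequence $D=(D_i)_{i\ge j}$ with $D_{i+1}\le\beta D_i$. Let $\mathcal I(k,D,F)$ denote the statement

$$F\ge B\beta^{H_k}\qquad\text{and}\qquad e_i^k\le\max\{D_i,F\}\quad\text{for all }i\ge j.$$

Call period $i$ *active* if $j\le i<H_k$ and $D_i>F$. If $\mathcal I(k,D,F)$ holds, then (3) gives

$$\Delta_i(x,d_k(x,i))\le e_{i+1}^k\le D_i\qquad\text{in every active period }i.\tag{5}$$

**Lemma 5.** *Suppose that $\mathcal I(k,D,F)$ holds, where $\gamma=0$ is allowed.*

*(a) $\mathcal I(k+1,\beta D,F)$ holds.*

*(b) Let $G$ be a profile, and let $\nu_i\ge0$ satisfy $\sum_{i\ge j}\nu_i\le F$. If $\Delta_i(x,d_k(x,i))\le G_i+\nu_i$ for all $x$ and all active $i$, then $\mathcal I(k+1,2BG,4F)$ holds.*

We apply the lemma to whole classes of actions with similar transition laws. This generality is needed in Section 5.

**Proposition 1.** *Suppose that the state-action pairs are partitioned into $M$ classes. Suppose that any two pairs in one class have the same state, and have transition laws within total variation distance $\sigma\in[0,1)$. Let $T\ge1$ be an integer with $\sigma^T\le\beta^L$, and let $K=M+T$. Then the stopping index of the model is at most*

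$$h(L+CK)+L/2+CK.$$

*For $\gamma=0$, the same bound holds without the term $L/2$.*

*Proof.* Choose $C_1$ with $4(1+7\kappa\beta^{-2})\beta^{C_1}\le1$, and a positive integer $r$ with $2B\beta^r\le1/4$. Set

$$k_0=h(L+C_1K),\qquad j=\lfloor(L+C_1K)/2\rfloor,\qquad F_0=B\beta^{H_{k_0}}+7\kappa B\beta^{2j}.$$

If $\gamma=0$, take $j=0$ instead. In both cases, $j\le H_{k_0}$ and $4^KF_0\le B\beta^L$. Let $\nu_i=7\kappa\beta^{2i}$, so that $\sum_{i\ge j}\nu_i\le F_0$.

We proceed in rounds. Each round starts from a statement $\mathcal I(k,(s\beta^i)_i,F)$ with $s>0$ and $F\ge F_0$. By Lemma 4(a), we can begin with $(k,s,F)=(k_0,B,F_0)$.

The *level* of a class is the minimum of $\Delta$ over the class. A class is *live* if its level is less than $2s$. Some class has level zero and is therefore live. Let $g$ be the largest level of a live class.

Let $i$ be active and $a=d_k(x,i)$. By Lemma 2 and (5),

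$$\beta^i\Delta(x,a)\le s\beta^i+3\kappa\beta^{2i}\le s\beta^i+F<2s\beta^i.$$

Hence the class of $(x,a)$ is live, and it contains a pair $(x,a')$ with $\Delta(x,a')\le g$.

The improvement step gives $Q_i(x,a;w_{i+1}^k)\le Q_i(x,a';w_{i+1}^k)$. Apply the first part of Lemma 2 to these two terms and to the corresponding two terms with $w_{i+1}^*$. This yields

$$\begin{aligned}\Delta_i(x,a)&\le\Delta_i(x,a')+(P^{a'}-P^a)(w_{i+1}^k-w_{i+1}^*)(x)+4\kappa\beta^{2i}\\&\le g\beta^i+\sigma e_{i+1}^k+7\kappa\beta^{2i}\\&\le(g+\sigma s)\beta^i+\nu_i.\end{aligned}$$

Now apply Lemma 5(b) once and Lemma 5(a) $r$ times. The round ends with

$$\mathcal I\big(k+r+1,(s'\beta^i)_i,4F\big),\qquad s'=(g+\sigma s)/4<s.$$

If $s'=0$, we stop.

If $g\ge\sigma s$, then $2s'\le g$, so some class ceases to be live permanently. This happens in at most $M$ rounds. In every other round, $s'\le\sigma s$. After at most $K$ rounds, we therefore have $s\le B\sigma^T\le B\beta^L$ and $F\le4^KF_0\le B\beta^L$. It follows that

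$$e_j^{k_0+(r+1)K}\le B\beta^L.$$

Lemmas 4(c) and 1 complete the proof. □

The upper bound in Theorem 2 follows by making each pair its own class, with $\sigma=0$ and $T=1$. For $\gamma=0$, the same choice gives $h(L+Cm)+Cm$. The term $L/2$ is thus caused by risk sensitivity.

*Proof of Theorem 3.* Take $j,b_1,b_2$ from Lemma 3. For any $k_0\ge1$, the statement $\mathcal I(k_0,(B\beta^i)_i,B\beta^{H_{k_0}})$ holds.

Suppose that the current profile is $(s\beta^{qi})_i$. Apply Lemma 5(a) until $s<b_1$. By (5), every action then selected in an active period has order greater than $q$. Hence Lemma 5(b) applies with $\nu=0$ and $G_i=b_2\beta^{(q+1)i}$. It applies with $G=0$ once no finite order exceeds $q$.

The profile therefore vanishes after a number $K$ of iterations that does not depend on the schedule, on $k_0$, or on the run. This gives $e_j^{k_0+K}\le4^KB\beta^{H_{k_0}}$. Take $k_0=h(L+C_{\mathcal M})$, where $C_{\mathcal M}\ge K+j$ and $4^K\beta^{C_{\mathcal M}}\le1$, and apply Lemmas 4(c) and 1. Under exact evaluation, the resulting bound does not depend on $\epsilon$. □

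### 4.3 A Five-state Lower Bound

We construct an investment that is profitable only from some period $T$ on, with a profit of order $\beta^{2T}$. Truncation hides this profit until the horizon exceeds $2T$. A small reward for stopping then ensures that the discovery travels back toward period $0$ by at most one period per iteration.

*Proof of the lower bound in Theorem 2.*

**Step 1: The model.** Let $\phi_t=|\gamma|^{-1}\ln\cosh(\gamma\beta^t/8)$. There are constants $0<\alpha_1\le1/4$ and $\alpha_2\ge1$ with

$$\phi_i\ge\alpha_1\beta^{2i},\qquad\sum_{t\ge i}\phi_t\le\alpha_2\beta^{2i}\qquad\text{for all }i\ge0.$$

For an integer $T\ge2$, put

$$\mu=\alpha_1\beta^{T+1},\qquad\delta=\beta\mu^2/(8\alpha_2).$$

The model has three modes.

| Mode | Action | Base cost | Next mode |
|---|---|---|---|
| undecided | wait | $1/2$ | undecided |
| undecided | stop | $1/2-\delta$ | stopped |
| undecided | invest | $1/2+\beta/4-\mu$ | invested |
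| stopped | (only one) | $1/2$ | stopped |
| invested | (only one) | $1/2-(1-\beta)/4$ | invested |

If $\gamma>0$, the invested mode is *noisy*. If $\gamma<0$, the other two modes are noisy. In a noisy mode, the state includes a fair sign $\xi\in\{-1,1\}$, drawn afresh in each period, and $\xi/8$ is added to the cost. There are at most five states and nine state-action pairs, and all costs lie in $[0,1]$.

**Step 2: Relative values.** Consider an evaluation with horizon $H$ and a period $i<H$. In the undecided mode, we measure all values relative to the evaluated value of waiting forever. Stopping has relative value $-\delta\beta^i$. Since $\mathrm{CE}(\beta^t\xi/8)=\operatorname{sgn}(\gamma)\phi_t$, investing has relative value

$$\begin{aligned}I_i(H)&=\beta^i\Big(\frac\beta4-\mu\Big)-\sum_{i<t<H}\frac{(1-\beta)\beta^t}4+\sum_{i<t<H}\phi_t\\&=-\mu\beta^i+\frac{\beta^H}4+\sum_{i<t<H}\phi_t\end{aligned}$$

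for either sign of $\gamma$. We claim that

$$I_i(H)\ge0\qquad\text{if }i<T\text{ or }H\le2T.\tag{6}$$

There are three cases.

- If $H=i+1$, the claim follows from $\mu\le\beta/4$.
- If $i<T$ and $H>i+1$, then $\phi_{i+1}\ge\alpha_1\beta^{2i+2}\ge\mu\beta^i$.
- If $i\ge T$ and $H\le2T$, then $\beta^H/4\ge\alpha_1\beta^{2T}\ge\mu\beta^i$.

**Step 3: Stopping at once is suboptimal.** Choose $i$ with $\beta\mu/(2\alpha_2)<\beta^i\le\mu/(2\alpha_2)$. Waiting until period $i$ and then investing has true relative value

$$I_i(\infty)\le-\mu\beta^i+\alpha_2\beta^{2i}\le-\mu\beta^i/2\le-2\delta.$$

Any policy that stops in period $0$ therefore has loss at least $\delta$, which is a constant multiple of $\beta^{2T}$. Take the largest $T$ for which $\delta>C_0\beta^L$. Then $T=L/2+O(1)$, and no such policy is $\epsilon$-optimal.

**Step 4: The algorithm keeps stopping.** Say that a policy *stops in period $i$* if it does so in every undecided state. If $d_{k-1}$ stops in period $i+1$, then waiting in period $i<H_k$ has relative value $-\delta\beta^{i+1}$, or $0$ if $i+1=H_k$. Both exceed $-\delta\beta^i$. Thus, for $i<H_k$:

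> $(*)$ If $d_{k-1}$ stops in period $i+1$, and investing in period $i$ has nonnegative relative value in iteration $k$, then $d_k$ stops in period $i$.

Let $d_0$ always stop, and let $k^*=h(2T+1)$. By (6) and $(*)$, $d_k=d_0$ for $k<k^*$. By (6), $(*)$, and induction on $t\ge0$, the policy $d_{k^*+t}$ stops in all periods $i<T-t$. Hence $d_k$ stops in period $0$ for every $k<k^*+T$, and

$$\bar N_m(\epsilon)\ge h(2T+1)+T\ge h(L-C)+L/2-C.$$

Finally, let $H_k=k+1$ and let $d_0$ be arbitrary. For $1\le k<k^*=2T$, backward induction and (6) show that the evaluated policy has relative value at least $-\delta\beta^i$ in each period $i\le H_k$. So $d_k$ stops in all periods $i<H_k$. In particular, $d_{k^*-1}$ stops in periods $0,\dots,T$, which is all that the induction on $t$ requires. None of $d_1,\dots,d_{3T-1}$ is $\epsilon$-optimal. □

## 5 RMDPs with Few States and Many Actions

We now restrict only the number of states. For $L>1$, define

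$$\Lambda=L\min\{1,\,n/\ln L\}.$$

### 5.1 Stopping Condition

**Theorem 4.** *There is a constant $C$ such that the following hold for small $\epsilon$.*

*(a) For every schedule and every $n\ge1$,*

$$N_n(\epsilon)\le h(L+C\Lambda)+L/2+C\Lambda.$$

*(b) For each $\eta\in(0,1)$ there is $C_\eta$ such that, for every schedule, if $L\ge C_\eta$ and $n\ge C_\eta\ln L$, then*

$$N_n(\epsilon)\ge h((1-\eta)L)+(1-\eta)L.$$

*(c) Under exact evaluation, for every $n\ge10$,*

$$L/2+\Lambda/C\le N_n(\epsilon)\le L/2+C\Lambda.$$

**Corollary 1.** *Fix $\beta$, and consider risk-neutral MDPs with at most $n\ge4$ states, costs in $[0,1]$, and any finite number of actions. As $\epsilon\downarrow0$, the worst-case number of iterations that Howard's algorithm needs to find an $\epsilon$-optimal policy is*

$$\Theta\Big(\ln\frac1\epsilon\cdot\min\Big\{1,\frac n{\ln\ln(1/\epsilon)}\Big\}\Big),$$

*uniformly in $n$.*

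### 5.2 Convergence Analysis

*Proof of Theorem 4(a).* If $n\ge(\ln L)/5$, then $\Lambda\ge L/5$, and the upper bound of Theorem 1 suffices. Otherwise, let $\sigma=L^{-1/(4n)}<1/3$.

By the usual volume argument, a maximal $\sigma$-separated subset of the probability simplex in the $\ell_1$ norm has at most $(3/\sigma)^n\le\sigma^{-2n}=\sqrt L$ points. At each state, group the actions by the nearest of these points. Two laws in one group are within $\ell_1$ distance $2\sigma$, and hence within total variation distance $\sigma$. Proposition 1 applies with

$$M\le n\sqrt L\le\Lambda,\qquad T=\lceil4\Lambda\ln(1/\beta)\rceil.\qquad\square$$

For $\gamma=0$, the same proof gives the bound without the term $L/2$.

### 5.3 Lower Bounds

The chain in Theorem 1 records its progress in the state. To use exponentially fewer states, we record it in the action: evaluating action $a$ will make action $a+1$ the unique greedy choice.

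For $J\ge2$ and $\sigma>0$, a *$(J,\sigma)$-system* on a finite set $Y$ consists of distributions $p_1,\dots,p_J$ on $Y$ and functions $f_1,\dots,f_J:Y\to[0,1]$ such that

$$p_bf_a\ge p_af_a+\sigma\qquad\text{whenever }a\ne b.\tag{7}$$

Here $pf$ is the mean of $f$ under $p$. Standard code constructions provide such systems.

**Lemma 6.** *Let $J\ge2$.*

*(a) For $\tau\in(0,1/2)$, there is a $(J,1-\tau)$-system with $|Y|=\lceil2/\tau\rceil\,\lceil4\tau^{-2}\ln J\rceil$.*

*(b) For each integer $\ell\ge1$, there is a $(J,\sigma)$-system with $|Y|=3\ell$ and $\sigma=\frac12\lceil4J^{2/\ell}\rceil^{-2}$.*

Given a system, add a state $z$. Let $p_0$ be the point mass at $z$, let $f_0=\mathbf 1_Y$, and put $f_a(z)=1$ for $a\ge1$. Then (7) holds for all distinct $a,b\in\{0,\dots,J\}$. Choose $\rho>0$ and $0<\lambda\le1/16$ with

$$\rho/\beta+|\gamma|\lambda/8<\sigma.\tag{8}$$

Put $g_a=\lambda\rho^af_a$ for $0\le a\le J$, and $g_{J+1}=0$.

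The *ladder* is the model with states $Y\cup\{z\}$ and actions $1,\dots,J+1$. Action $a$ draws the next state from $p_{a-1}$ and costs $1/2+\tilde c(x,a)$, where

$$\tilde c(x,a)=g_a(x)+\lambda\mathbf 1\{x=z\}-\beta\lambda\mathbf 1\{a=1\}.$$

The last two terms are a potential transformation, as in reward shaping [13]. They prevent a truncated evaluation from revealing the optimal action. State $z$ is entered exactly when action $1$ is used, so along every path

$$\sum_{t\ge i}\beta^t\tilde c(x_t,a_t)=\beta^i\lambda\mathbf 1\{x_i=z\}+\sum_{t\ge i}\beta^tg_{a_t}(x_t).\tag{9}$$

**Lemma 7.** *Run Algorithm 1 on a ladder from $d_0\equiv1$, where $\gamma=0$ is allowed. For $k<h(J)+J-1$, the policy $d_k$ uses only actions $a\le J$, and $\mathcal E(d_k)\ge\lambda\rho^J$.*

*Proof.* Let $a_0(i)=1$. For $k\ge1$, define

$$a_k(i)=\begin{cases}a_{k-1}(i+1)+1,&i+1<H_k,\\1,&\text{otherwise.}\end{cases}$$

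If $a_k(i)>J$, then the first case applies $J$ times in succession. This forces $k-J+1\ge1$ and $H_{k-J+1}>J$, and hence $k\ge h(J)+J-1$. Thus $a_k(i)\le J$ in the stated range of $k$.

We prove by induction on $k$ that $d_k(x,i)=a_k(i)$ in this range. Only $i<H_k$ needs an argument. Put $a=a_k(i)-1$. We first note that

$$w_{i+1}^k(y)=\text{const}+\beta^{i+1}\big(\lambda\mathbf 1\{y=z\}+g_a(y)\big).$$

If $a\ge1$, this holds because $d_{k-1}$ uses action $a$ at every state in period $i+1$, and transitions do not depend on the current state. If $a=0$, then $i+1=H_k$ and both sides are constant.

Let $s=\beta^{i+1}\lambda\rho^a\le\lambda$. Up to a term that does not depend on $b\in\{0,\dots,J\}$,

$$Q_i(x,b+1;w_{i+1}^k)=\beta^ig_{b+1}(x)+\mathrm{CE}_{p_b}(sf_a).$$

The first term is nonnegative, and it is at most $s\rho/\beta$ when $b=a$. For $b\ne a$, inequalities (1), (7), and (8) give

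$$\mathrm{CE}_{p_b}(sf_a)-\mathrm{CE}_{p_a}(sf_a)\ge s\sigma-|\gamma|s^2/8>s\rho/\beta.$$

Hence $a+1=a_k(i)$ is the unique minimizer.

By (9), always using action $J+1$ is optimal and has a deterministic total cost. Starting at $z$ with an action $a\le J$ costs at least $g_a(z)\ge\lambda\rho^J$ more on every path. □

*Proof of Theorem 4(b).* Choose $\tau$ so small that $\rho=\beta(1-2\tau)$ satisfies $(1-\eta)\ln(1/\rho)<\ln(1/\beta)$. Use Lemma 6(a) with $J=\lceil(1-\eta)L\rceil+1$, and set $\lambda=\min\{1/16,\tau/|\gamma|\}$. Then (8) holds. For large $L$, the ladder has at most $C_\eta\ln L$ states and $\lambda\rho^J>C_0\beta^L$. Lemmas 7 and 1 give $N_n(\epsilon)\ge h(J)+J-1$. □

*Proof of Theorem 4(c).* The upper bound is part (a). For the lower bound, we place a ladder inside the model of Section 4.3 so that the two delays add.

**Step 1: A ladder with $3\ell+1$ states.** Take the $(\lceil L\rceil,\sigma)$-system from Lemma 6(b). Set $\rho=\beta\sigma/2$ and $\lambda=\sigma/(16(1+|\gamma|))$. Then (8) holds, and both $\ln(1/\rho)$ and $\ln(1/\lambda)$ are at most $C(1+\ell^{-1}\ln L)$. Retain only the first

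$$J=\Big\lfloor\frac L{C_2(1+\ell^{-1}\ln L)}\Big\rfloor$$

members of the system, where $C_2\ge1$ is a sufficiently large constant. For small $\epsilon$, uniformly in $\ell\ge1$, we have $J\ge2$ and

$$J\ge\frac LC\min\Big\{1,\frac\ell{\ln L}\Big\},\qquad\lambda\rho^J\ge\beta^{L/4}.\tag{10}$$

**Step 2: The combined model.** Take the model of Section 4.3 with the same $T$, $\mu$, and $\delta$. Give the invested mode the states, actions, and transitions of the ladder, and add $\tilde c$ to its base cost. Keep its independent noise if $\gamma>0$. Let *invest* lead to $z$, and reduce its cost by $\beta\lambda$.

All costs remain in $[0,1]$, and there are at most $6\ell+4$ states. We take $\ell=\lfloor(n-4)/6\rfloor\ge n/15$. Let $d_0$ always stop in the undecided mode and use action $1$ in the ladder.

**Step 3: The run.** The noise and the base cost shift the values of all ladder actions equally, so the induction in Lemma 7 is unchanged. In particular, $d_0,\dots,d_{J-1}$ use only ladder actions $a\le J$.

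By (9), investing in period $i$ has relative value at least $I_i(\infty)$ under every policy. Equality holds if the ladder is played optimally. Thus stopping in period $0$ is still not $\epsilon$-optimal, and investing in a period $i<T$ still has nonnegative relative value.

In iterations $k\le J$, identity (9) gives the stronger lower bound

$$I_i(\infty)+\beta^{i+1}\lambda\rho^J\ge\beta^i\big(\beta^{1+L/4}-\mu\big)\ge0\qquad\text{for all }i.$$

The last inequality holds for small $\epsilon$, because $\mu\le C\beta^{L/2}$. By $(*)$, the policies $d_0,\dots,d_J$ always stop. Step 4 of Section 4.3 now applies with $k^*=J+1$, so

$$N_n(\epsilon)\ge J+1+T\ge L/2+\Lambda/C.$$

Here the additive constant in $T=L/2+O(1)$ is absorbed because $\Lambda\ge L/\ln L$. □

*Proof of Corollary 1.* Howard's algorithm is Algorithm 1 with $\gamma=0$, exact evaluation, a stationary initial policy, and ties resolved in the same way in all periods. Section 5.2 gives the upper bound $O(\Lambda)$.

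For the lower bound, use the ladder from Step 1 above with $\gamma=0$ and $\ell=\lfloor(n-1)/3\rfloor\ge n/6$. By Lemma 7 and (10), the first $J=\Omega(\Lambda)$ policies have loss at least $\beta^{L/4}$. This exceeds $\epsilon=B\beta^L$ for small $\epsilon$. □

## 6 Conclusion

For fixed $\beta$ and $\gamma\ne0$, the factor of two in the policy iteration bound of Zhang et al. cannot be improved over all RMDPs. Over models of bounded size, it can be replaced by $3/2$, and five-state examples rule out any smaller factor. Longer evaluations shorten the wait for an adequate horizon, but they leave a delay of $L/2$ that is absent from risk-neutral models of bounded size.

Two questions remain open. One is the leading coefficient when $n/\ln L$ tends to a positive constant. The other is the size of the second-order term for $H_k=k+1$ when the number of states is fixed and the number of actions is not.

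## A Proofs for Section 2

### A.1 Proof of Lemma 1

Fix $x$, and write $w=w_0^d(x)$ and $w^*=w_0^*(x)$. Both lie in $[0,B]$, and

$$v^d(x)-v^*(x)=\max\{e^{\gamma w},e^{\gamma w^*}\}\big(1-e^{-|\gamma|(w-w^*)}\big).$$

This is at most $\Phi(L)$ if $w-w^*\le B\beta^L$. By the mean value theorem, it is at least $|\gamma|e^{-|\gamma|B}(w-w^*)$. The second assertion follows because $\Phi(L)\le e^{|\gamma|B}|\gamma|B\beta^L$. □

### A.2 Proof of Lemma 2

The first assertion is an instance of (1). Next, apply (1) to the total cost from period $i$ under each policy, and take infima. This gives $|w_i^*-\beta^iV^*|\le\kappa\beta^{2i}$.

In the definition of $\Delta_i(x,a)$, replace the certainty equivalent by an expectation, then $w_{i+1}^*$ by $\beta^{i+1}V^*$, and then $w_i^*$ by $\beta^iV^*$. The result is $\beta^i\Delta(x,a)$, and each replacement changes the value by at most $\kappa\beta^{2i}$. □

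### A.3 Proof of Lemma 3

We include the argument for ultimate stationarity in order to cover both signs of $\gamma$. For bounded $X$, the function $\theta\mapsto\theta^{-1}\ln\mathbb Ee^{\theta X}$ extends analytically to $\theta=0$. Hence, for stationary policies $\pi$ and $\pi'$, each of the sequences

$$\sum_x\big(w_i^\pi(x)-w_i^{\pi'}(x)\big),\qquad A_i^\pi(x,a):=Q_i(x,a;w_{i+1}^\pi)-w_i^\pi(x)$$

has the form $\beta^i\psi(\gamma\beta^i)$, with $\psi$ analytic near $0$. Each is therefore eventually positive, eventually negative, or eventually zero. Since there are finitely many stationary policies, one of them, say $\pi$, minimizes $\sum_xw_i^\pi(x)$ for all large $i$.

Suppose that some $A_i^\pi(x,a)$ is eventually negative. Let $\pi'$ agree with $\pi$, except that $\pi'(x)=a$. For large $i$, we have $Q_i(y,\pi'(y);w_{i+1}^\pi)\le w_i^\pi(y)$ for all $y$, strictly for $y=x$. Iterating this inequality, and using that terminal values tend to zero, gives $w_i^{\pi'}\le w_i^\pi$, with strict inequality at $x$. This contradicts the choice of $\pi$.

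Thus all $A_i^\pi(x,a)$ are eventually nonnegative. The same iteration gives $w_i^\pi\le w_i^d$ for every policy $d$ and all large $i$. Hence $w_i^\pi=w_i^*$ and $\Delta_i=A_i^\pi$ for large $i$. Let $q(x,a)$ be one plus the order of vanishing at $0$ of the corresponding function $\psi$. The leading Taylor terms give the stated bounds. □

## B Proofs for Section 3

### B.1 Proof of Lemma 4

(a) The function $w^k$ is the certainty equivalent of following $d_{k-1}$ when all costs from period $H_k$ on are raised to $1$. This gives the first chain of inequalities.

For all $i$, we have $Q_i(x,d_k(x,i);w_{i+1}^k)\le w_i^k(x)$. This follows from the improvement step if $i<H_k$, and from $c\le1$ otherwise. Hence, for $i<H_{k+1}$,

$$\max_x\big(w_i^{k+1}-w_i^k\big)(x)\le\max_x\big(w_{i+1}^{k+1}-w_{i+1}^k\big)(x).$$

These maxima vanish from period $H_{k+1}$ on if it is finite, and tend to zero otherwise. Thus $w^{k+1}\le w^k$.

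(b) Let $a=d_k(x,i)$, and let $a^*$ satisfy $\Delta_i(x,a^*)=0$. By (a) and the improvement step,

$$\begin{aligned}Q_i(x,a;w_{i+1}^*)&\le Q_i(x,a;w_{i+1}^{k+1})=w_i^{k+1}(x)\\&\le Q_i(x,a;w_{i+1}^k)\le Q_i(x,a^*;w_{i+1}^k)\le w_i^*(x)+e_{i+1}^k.\end{aligned}$$

This proves (2) and (3). Inequality (4) follows from $w_i^{k+1}(x)\le Q_i(x,a;w_{i+1}^*)+e_{i+1}^{k+1}$.

(c) By (a) and $j$ applications of (2), $\mathcal E(d_{k'})\le e_0^{k'+1}\le e_0^{k+j}\le e_j^k$. □

## C Proofs for Section 4

### C.1 Proof of Lemma 5

(a) If $j\le i<H_k$, then (2) gives $e_i^{k+1}\le\max\{\beta D_i,F\}$. If $i\ge H_k$, then $e_i^{k+1}\le B\beta^i\le F$.

(b) Let $i^*\ge j$ be the first period that is not active, with $i^*=\infty$ if there is none. No later period is active. For $i\ge i^*$, we therefore have $e_i^{k+1}\le e_i^k\le F$.

For $j\le i<i^*$, sum (4) over the periods $i,\dots,i^*-1$. If $i^*=\infty$, use that $e_t^{k+1}\to0$ as $t\to\infty$. We obtain

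$$e_i^{k+1}\le\sum_{i\le t<i^*}(G_t+\nu_t)+F\le BG_i+2F\le\max\{2BG_i,4F\}.$$

In both parts, the lower bound required of the floor persists because $H_{k+1}\ge H_k$. □

## D Proofs for Section 5

### D.1 Proof of Lemma 6

(a) We use a set family with small intersections, as in [14]. Let $q=\lceil2/\tau\rceil$ and $\ell=\lceil4\tau^{-2}\ln J\rceil$. Draw $J$ independent uniform words from $\{1,\dots,q\}^\ell$. By Hoeffding's inequality, two given words agree in more than $\tau\ell$ positions with probability at most $e^{-\tau^2\ell/2}\le J^{-2}$. Hence there is a choice of words for which no pair does so.

Let $Y=\{1,\dots,\ell\}\times\{1,\dots,q\}$, and let $Z_a\subset Y$ be the graph of word $a$. Take $p_a$ uniform on $Z_a$ and $f_a=1-\mathbf 1_{Z_a}$. Then $p_af_a=0$, and $p_bf_a\ge1-\tau$ for $b\ne a$.

(b) Let $q=\lceil4J^{2/\ell}\rceil$, and consider words in $\{1/q,2/q,\dots,1\}^\ell$. A Hamming ball of radius $\ell/2$ contains at most $2^\ell q^{\ell/2}$ words. The greedy Gilbert–Varshamov selection [15] therefore yields at least $(q/4)^{\ell/2}\ge J$ words, any two of which differ in more than $\ell/2$ positions. Call the first $J$ of them $t^1,\dots,t^J$.

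Let $Y=\{1,\dots,\ell\}\times\{0,1,2\}$. Under $p_a$, the first coordinate $u$ is uniform, and the second is binomial with parameters $2$ and $t_u^a$. Define

$$f_a(u,0)=t_u^a,\qquad f_a(u,1)=0,\qquad f_a(u,2)=1-t_u^a.$$

The identity $t(1-t')^2+(1-t)t'^2=t(1-t)+(t-t')^2$ gives, for $b\ne a$,

$$p_bf_a-p_af_a=\frac1\ell\sum_{u=1}^\ell(t_u^a-t_u^b)^2\ge\frac1{2q^2}.\qquad\square$$
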